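\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{{\rm E}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}

\begin{document}

\title{Distributions of Returns under Rough Volatility Feedback:\\
the Exact Crossover from the Log-Normal to the Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pareto exponents fitted to returns tend to rise with the threshold, so that empirical tails seem to lie between the stretched exponential and the power law. We derive such a tail from a price dynamics and compute its shape. The model is a stationary quadratic rough Heston model, in which volatility responds to past returns through a kernel that behaves like $t^{H-1/2}$ at short lags. We let $H\to0$, while the fraction $\theta<1$ of the variance due to feedback stays fixed. We prove that $H^2\log\Pr\{|r|>e^{y/H}\}$ converges, for the normalized unconditional return $r$, and we express the limit through the function $\Gamma(\beta+\frac12)^2/\Gamma(\beta)^2$. At short horizons the tail starts out log-normal. Its apparent exponent then increases strictly, and from a finite value of $y$ on it is constant. This final exponent, which is also the order at which moments explode, is equivalent to $(1-\theta)/(4\pi\theta H)$. The proof gives sharp asymptotics for the moments of a marginally relevant disordered system at orders comparable with the logarithm of its size, up to their explosion.
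\end{abstract}

{\bf key-words:} Rough volatility, Pareto distribution, Log-Weibull distribution, Large deviations, Disordered pinning model

\section{Motivation}

Malevergne, Pisarenko and Sornette (2003), hereafter MPS, fitted several families of distributions to Dow Jones and Nasdaq returns. In three of their four samples, the Pareto exponent was still growing at the highest threshold. They proposed the log-normal and log-Weibull laws as effective descriptions. They also pointed out that a power law with a large exponent might be hidden beyond the reach of any sample. Their evidence was statistical, and it leaves a theoretical question. Does a natural price dynamics produce this succession of regimes, and if so, what is the law that connects them?

For GARCH models, the theorem of Kesten (1973) gives the ultimate exponent (Basrak, Davis and Mikosch 2002), but not the way in which it is approached. Multifractal cascades have both a log-normal and a Pareto regime (Muzy, Bacry and Kozhemyak 2006), but their log-normal volatility is an input of the model. In feedback models, volatility is instead a function of past returns (Sentana 1995; Blanc, Donier and Bouchaud 2017). The quadratic rough Heston model of Gatheral, Jusselin and Rosenbaum (2020) is of this kind. Its authors fitted S\&P 500 and VIX options together, with $H=0.01$. This is our reason for studying small $H$.

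The published information on the tails of such models comes mostly from moments. Doukhan, Grublyt\.e and Surgailis (2016) give sufficient conditions for finite moments in discrete time. Sepp and Rakhmonov (2026) discuss the second-moment threshold of a related Volterra equation. For fractional equations with a fixed kernel, Chen, Guo and Song (2022) find the growth of high moments up to constants. For the heat equation, the constant is due to Chen (2015).

The closest earlier work belongs to statistical mechanics. The law of our returns is governed by the partition function of a disordered pinning model (Caravenna, Sun and Zygouras 2016). The limit $H\to0$ is its marginal case, with $1/H$ in the role of the logarithm of the size $N$ of the system. Caravenna, Sun and Zygouras (2017) proved that subcritical marginal systems have log-normal limits, with variance $\log\frac1{1-\theta}$. For two-dimensional polymers, Cosco and Zeitouni (2023) and Cosco and Nakajima (2025) showed that moments obey the log-normal bound up to orders of about $\sqrt{\log N}$. The departure from the log-normal law occurs much later, at orders comparable with $\log N$. This is the range that we solve for our model. We know of no earlier determination of the crossover, or of the limiting critical moment.

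Section 2 defines the model and reduces it to a linear equation. Section 3 states the result, and Section 4 derives it from two moment estimates. Section 5 returns to the questions of MPS. The two estimates are proved in the appendices.

\section{Some basic features of the model}

\subsection{The dynamics}

Let $W$ be a two-sided Brownian motion. The log-price $R$ and the trend $Z$ satisfy
\be\label{model}
dR_t=\sigma(Z_t)\,dW_t,\qquad Z_t=\eta\int_{-\infty}^tK(t-s)\,dR_s,\qquad
\sigma(z)^2=v+(z-a)^2 .
\ee
Here $v>0$ and $a\in\mathbb R$ are fixed, $\eta>0$, and
\[
K(t)=(e^t-1)^{H-1/2},\qquad 0<H<1/2 .
\]
This is the fractional kernel with its memory cut off at the unit time. Other cut-offs are discussed in Section 5. We assume that
\[
\theta_H=\eta^2\int_0^\infty K^2=\frac{\pi\eta^2}{\sin 2\pi H}<1 .
\]
Since $\sigma$ is $1$-Lipschitz, (\ref{model}) is then a contraction for the norm $\sup_t\|Z_t\|_2$. It has a unique adapted solution bounded in $L^2$, and this solution is stationary. One finds $\E\,\sigma(Z_0)^2=(v+a^2)/(1-\theta_H)$, so $\theta_H$ is the share of the variance that is due to feedback.

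We write $\|\cdot\|_p$ for the $L^p$ norm. For $p\ge2$, a Brownian motion $B$ and a predictable $\xi$, we shall use
\be\label{zakai}
\Big\|\int\xi\,dB\Big\|_p^2\le(p-1)\int\|\xi_s\|_p^2\,ds,\qquad
\Big\|\int\xi\,dB\Big\|_p\le2\sqrt p\,\Big\|\Big(\int\xi^2\Big)^{1/2}\Big\|_p
\ee
(Zakai 1967; Carlen and Kr\'ee 1991).

\subsection{A linear representation}

Let $B,B'$ be independent Brownian motions. For $\psi\in L^2(0,\infty)$, let $G=G^\psi$ solve
\be\label{dual}
G_t=\psi(t)+\eta\int_0^tK(t-s)G_s\,dB_s,\qquad\text{and put}\quad S=\Big(\int_0^\infty G_t^2\,dt\Big)^{1/2}.
\ee

{\bf Lemma 1.} {\it The variable $J=\int_{-\infty}^0\psi(-t)\,dR_t$ has the law of $-a\int G\,dB+\sqrt v\int G\,dB'$. Hence, for $p\ge2$ and $x>0$,}
\be\label{JS}
\sqrt v\,\|S\|_p\le\|J\|_p\le C\sqrt p\,\|S\|_p,\qquad
\Pr\{|J|>x\}\ge0.3\,\Pr\{\sqrt v\,S>x\}.
\ee

{\bf Proof.} Replace the first equation of (\ref{model}) by $dR=(Z-a)\,dB+\sqrt v\,dB'$, with two-sided $B,B'$. Then $dR/\sigma(Z)$ is a Brownian differential, so by uniqueness the law of $(R,Z)$ is unchanged. (Doukhan et al.\ (2016, Example 2) discuss the discrete form of this device.) Write $dR=d\tilde W+Z\,dB$ with $\tilde W=-aB+\sqrt v\,B'$. Iteration gives the $L^2$-convergent series
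\[
J=\sum_{n\ge0}\eta^n\!\!\int_{0>t_0>\dots>t_n}\!\!\psi(-t_0)K(t_0-t_1)\cdots K(t_{n-1}-t_n)\,dB_{t_0}\cdots dB_{t_{n-1}}d\tilde W_{t_n}.
\]
Reversing time in these multiple Wiener integrals yields the series for $\int G\,d\tilde W$. Given $B$, this variable is Gaussian with standard deviation $\sqrt v\,S$, which proves the two lower bounds. The upper bound follows from (\ref{zakai}). \hfill$\square$

\medskip
{\bf Lemma 2.} {\it For $T\ge0$ and an integer $n\ge1$, the moment $\E(\int_T^\infty G^2)^n$ is nondecreasing in $\psi\ge0$ and in the kernel $K\ge0$.}

{\bf Proof.} Consider finite sums of multiple Wiener integrals with nonnegative kernels, and the variables that are limits of such sums in every $L^m$. They form a cone. It is closed under products, by the product formula, and its elements have nonnegative means. By (\ref{zakai}), the Picard iterates of (\ref{dual}) converge in the norm $(\int e^{-\lambda t}\|G_t\|_m^2dt)^{1/2}$ when $\lambda$ is large. So $\int_T^{T'}G^2$ belongs to the cone, and so does its increment when $\psi$ or $K$ is increased. Take $n$-th powers and let $T'\to\infty$. \hfill$\square$

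\section{What lies between the log-normal and the power law?}

All limits below are taken as $H\to0$, with $\eta$ chosen so that $\theta_H\to\theta\in(0,1)$. The horizon $\tau=\tau_H$ is bounded, and $\tau^H\to e^{-u}$ for some $u\in[0,\infty)$. We study
\[
r=(R_\tau-R_0)/\sqrt\tau .
\]
We also allow $u=\infty$, and then $r$ denotes the spot volatility $\sigma(Z_0)$. Put $b_H=\sup\{p:\E|r|^p<\infty\}$, and define
\be\label{phi}
\varphi(\beta)=\frac{\Gamma(\beta+\frac12)^2}{\pi\,\Gamma(\beta)^2},\qquad
\rho(c)=\sup_{\beta>0}\Big\{\beta-\frac{\varphi(\beta)}{2c}\Big\},\qquad
q_*=\frac{1-\theta}{4\pi\theta},
\ee
\be\label{Lambda}
\Lambda(q)=q\int_{\theta e^{-2u}}^{\theta}\rho\Big(\frac{2q\vartheta}{1-\vartheta}\Big)\frac{d\vartheta}{2\vartheta},\qquad
I(y)=\sup_{0<q<q_*}\{qy-\Lambda(q)\}.
\ee

{\bf Theorem.} {\it For every $\theta\in(0,1)$ and $u\in[0,\infty]$:
\begin{enumerate}
\item[(i)] $H^2\log\E|r|^{q/H}\to\Lambda(q)$ for $0<q<q_*$;
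\item[(ii)] $Hb_H\to q_*$;
\item[(iii)] $H^2\log\Pr\{|r|>e^{y/H}\}\to-I(y)$ for every $y>0$.
\end{enumerate}}

To describe $I$, we use Gauss's summation formula in the way of Watson (1959):
\be\label{watson}
\pi\varphi(\beta)=\beta-\frac14+\sum_{m\ge2}\frac{[(-\frac12)_m]^2}{m!\,(\beta+\frac12)_{m-1}},
\ee
where $(x)_m=x(x+1)\cdots(x+m-1)$. The series is positive, decreasing, strictly convex and $O(1/\beta)$. Its derivative is therefore $O(\beta^{-2})$. Moreover $\varphi(\beta)\sim\beta^2$ at zero. These facts give the following properties.
\begin{itemize}
\item $\rho(c)$ is finite if and only if $c\le1/2\pi$, and $\rho(1/2\pi)=1/4$.
\item For $c<1/2\pi$, the supremum is attained only at the root $\beta(c)$ of $\varphi'(\beta)=2c$.
\item As $c\to0$, $\beta(c)\sim c$ and $\rho(c)\sim c/2$. In particular, $\rho$ is Lipschitz on compact subsets of $[0,1/2\pi)$.
\item As $c\uparrow1/2\pi$, $\beta(c)\to\infty$ and $\beta(c)=O((1-2\pi c)^{-1/2})$.
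\end{itemize}
Differentiating (\ref{Lambda}), we obtain
\[
\Lambda'(q)=\int_{\theta e^{-2u}}^\theta\beta\Big(\frac{2q\vartheta}{1-\vartheta}\Big)\frac{d\vartheta}{2\vartheta}.
\]
For $u>0$ this increases strictly with $q$. Its limit $y_*=\Lambda'(q_*-)$ is finite, because an inverse square root is integrable. Legendre duality now gives three regimes.

\medskip
{\bf Corollary.} {\it Let $u>0$ and $\Sigma^2=\log\frac{1-\theta e^{-2u}}{1-\theta}$.
\begin{enumerate}
\item Log-normal regime: $I(y)\sim y^2/2\Sigma^2$ as $y\to0$.
\item Crossover: on $[0,y_*]$, the slope $I'(y)$ increases strictly from $0$ to $q_*$.
\item Pareto regime: $I(y)=q_*y-\Lambda(q_*)$ for $y\ge y_*$.
\end{enumerate}
For $u=0$, $I(y)=q_*y$.}

\medskip
The quantity $I'(y)/H$ is the apparent Pareto exponent at the level $e^{y/H}$, in the sense of the slope of the limiting log-log plot.

\section{Derivation of the tail from two moment estimates}

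\subsection{Logarithmic time}

We apply Lemma 1 with $\psi=\tau^{-1/2}1_{[0,\tau]}$ if $u<\infty$. If $u=\infty$ we take $\psi=K$, and then $\sigma(Z_0)$ is comparable with $1+\eta|J|$. Powers of $H$ do not affect the theorem, so by (\ref{JS}) it is enough to study $S$.

Put $X=G/K$ and $f=\psi/K$,and use $\log(e^t-1)$ as the new time, which we again call $t$. The identity $e^{t-s}-1=[(e^t-1)-(e^s-1)]/e^s$ transforms (\ref{dual}) into another convolution equation, with a new Brownian motion:
\be\label{X}
X_t=f(t)+\int_{-\infty}^tk(t-s)\,\eta_sX_s\,dB_s,\qquad
k(s)=(1-e^{-s})^{H-1/2},\qquad \eta_t=\eta(1+e^{-t})^{-H}.
\ee
The Laplace transform of $k$ is a Beta function:
\be\label{beta}
\int_0^\infty e^{-\beta s}k(s)\,ds={\rm B}(\beta,\tfrac12+H)\ \uparrow\ \varphi(\beta)^{-1/2}\qquad(H\downarrow0).
\ee
We also have $S^2=\int_{\mathbb R}X_t^2\,e^{2Ht}(1+e^t)^{-1}dt$. For $\varepsilon>0$, let $S_\varepsilon^2$ be the part of this integral over $t\ge\varepsilon/H$, and let $S_0=S$.

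Suppose that $pH\to q>0$, and put
\[
\theta_t=\eta_t^2\int_0^1k^2,\qquad P_t=\frac{p\,\eta_t^2}{1-\theta_t}.
\]
Uniformly in $t$,
\be\label{Pt}
\theta_t=(\theta+o(1))\min(1,e^{2Ht}),\qquad P_t=(2q+o(1))\,\frac{\theta_t}{1-\theta_t}.
\ee

The following picture may help, though the proofs do not use it. To make $X$ grow at the rate $\beta$, the noise must acquire a drift, and by (\ref{beta}) this costs $\varphi(\beta)/2\eta_t^2$ per unit time. Fluctuations at much shorter scales multiply the mean of $X^2$ by $1/(1-\theta_t)$, and they lower the cost by the same factor. So $\|X\|_p$, suitably averaged in time, should grow at the rate $\rho(P_t)$. The two propositions make this precise.

\medskip
{\bf Proposition 1.} {\it Let $q<q_*$ and $f=1$. Let the noise in (\ref{X}) be switched off before a time $t_*\in[-\infty,C]$, and put $t_0=\max(t_*,-H^{-1}\log p)$. For small $H$, $\|X_t\|_p\le2$ for $t\le t_0$. Uniformly in $t\ge t_0$,}
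\[
\tfrac12\log\Big\|\int_t^{t+1}X^2\Big\|_{p/2}\le\int_{t_0}^t\rho(P_s)\,ds+o(1/H)+o(1)\,t_+ .
\]

{\bf Proposition 2.} {\it Let $q>0$, let $p$ be even, and let $t_0\ge-C/H$. Let $f\ge0$ be bounded, with $f\ge1/C$ on $[t_0,t_0+1]$. Let $\beta_t$ be a fixed positive step function of $Ht$ with finitely many steps. Uniformly in $t_1\ge t_0$,}
\[
\tfrac12\log\Big\|\int_0^\infty e^{-s}X_{t_1+s}^2ds\Big\|_{p/2}\ge
\int_{t_0}^{t_1}\Big(\beta_t-\frac{\varphi(\beta_t)}{2P_t}-o(1)\Big)dt-O(1).
\]

\subsection{Proof of the Theorem}

{\it Moments.} We claim that, for $\varepsilon\ge0$ and $0<q<q_*$,
\be\label{Seps}
H^2\log\E S_\varepsilon^{q/H}\to\Lambda_\varepsilon(q)=\Lambda(q)+\varepsilon q\Big[\rho\Big(\frac{2q\theta}{1-\theta}\Big)-\frac12\Big].
\ee
Since norms increase with $p$, we may replace $q/H$ by an even $p$ with $pH\to q$. By (\ref{Pt}) and the substitution $\vartheta=\theta e^{2Ht}$,
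\be\label{subst}
H\int_{-u/H}^{\varepsilon/H}\rho(P_t)\,dt\to\frac{\Lambda(q)}q+\varepsilon\rho\Big(\frac{2q\theta}{1-\theta}\Big).
\ee
This includes $u=\infty$, because $\rho(c)=O(c)$.

Consider the upper bound. If $u=\infty$, then $f=1$ and we take $t_*=-\infty$. If $u<\infty$, then $\psi\le CK(\tau+\cdot)$, and Lemma 2 lets us use this larger input. Its solution is a translate of the solution with input $K$ and no noise on $[0,\tau]$. This corresponds to $f=1$ and $t_*=\log(e^\tau-1)=-(u+o(1))/H$.

Now cut $S_\varepsilon^2$ into unit intervals and apply Minkowski's inequality and Proposition 1. The weight in $S^2$ is at most $e^{2Ht}$ for $t\le0$, and at most $e^{-(1-2H)t}$ for $t\ge0$. Since $\rho\le1/4$, the sum is at most $e^{o(1/H)}$ times the bound at $t=\varepsilon/H$. With (\ref{subst}), this is the upper half of (\ref{Seps}).

For the lower bound, note that for $t_1\ge\varepsilon/H$,
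\be\label{Slow}
S_\varepsilon^2\ge\tfrac12e^{-t_1}\int_0^\infty e^{-s}X^2_{t_1+s}\,ds .
\ee
If $u<\infty$, Proposition 2 applies with $t_0=\log(e^\tau-1)-1$. If $u=\infty$, it applies with $t_0=-u'/H$ for any finite $u'$. Take $t_1=\max(t_0,\varepsilon/H)$. Let the step function approach the maximizer in the definition of $\rho$, and let $u'\to\infty$. This proves (\ref{Seps}), and the case $\varepsilon=0$ is (i).

\medskip
{\it The critical moment.} Part (i) gives $\liminf Hb_H\ge q_*$. If $q>q_*$, then $P_t$ exceeds $1/2\pi$ by a fixed amount for all $t\ge0$. So there is a constant $\beta$ with $\beta-\varphi(\beta)/2P_t\ge1$ for $t\ge0$. Fix a small $H$ and let $t_1\to\infty$ in Proposition 2 and (\ref{Slow}). We get $\|S\|_p=\infty$, which proves (ii).

\medskip
{\it Probabilities.} Markov's inequality and (i) give the upper bound in (iii). For the lower bound, we use the tilting step of the G\"artner--Ellis theorem (Dembo and Zeitouni 1998, Section 2.3). If (\ref{Seps}) holds on an open interval where $\Lambda_\varepsilon$ is differentiable, and $y<y'=\Lambda_\varepsilon'(q)$, then
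\[
\liminf H^2\log\Pr\{S_\varepsilon>e^{y/H}\}\ge-[qy'-\Lambda_\varepsilon(q)].
\]
With $\varepsilon=0$ this would stop at $y_*$. For $\varepsilon>0$, however, $\Lambda_\varepsilon'$ runs continuously from $-\varepsilon/2$ to $+\infty$ on $(0,q_*)$, because $\beta(c)\to\infty$. Every $y'>0$ is thus reached, and $qy'-\Lambda_\varepsilon(q)\le I(y')+\varepsilon q_*/2$. Use $S\ge S_\varepsilon$ and (\ref{JS}), then let $\varepsilon\to0$ and $y'\downarrow y$. Since $I$ is Lipschitz, (iii) follows. \hfill$\square$

\section{Discussion and conclusions}

\subsection{Which family describes the tail?}

In this model, none of the usual families describes the whole tail. The natural local version of the log-Weibull exponent is $yI'(y)/I(y)$. For $u>0$ it is always larger than one. It tends to $2$, the log-normal value, as $y\to0$, and to $1$, the Pareto value, as $y\to\infty$. The ultimate exponent is of order $1/H$, and it is attained only at probabilities of order $\exp(-I(y_*)/H^2)$. This is the scenario that MPS considered: a rising exponent, an effective log-Weibull law, and a power law too remote to be sampled. Here it arises from Gaussian shocks and feedback alone.

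Lengthening the horizon lowers $u$. This lowers $\Lambda$ and thins the tail, but it does not change $q_*$.

The special form of the cut-off is largely a convenience. For $H\le1/4$, the gamma kernel $t^{H-1/2}e^{-t}$ lies between the kernels $(d(e^{t/d}-1))^{H-1/2}$ with $d=1/8$ and $d=1$. These are our kernel in other units of time, with $\eta$ multiplied by $d^H\to1$. By Lemma 2, parts (i) and (ii) hold for the gamma kernel too. Tilting then gives (iii) for $y<y_*$.

The result is asymptotic in $H$ and has logarithmic accuracy. It assumes a finite variance, $\theta<1$. We have not fitted it to data, and we make no claim about lattice polymers.

\subsection{Consequences for the measurement of risk}

Let $u>0$. Suppose that a Pareto law is matched to the value and the slope of $I$ at $y_1<y_*$, and is then extrapolated to $y_2>y_1$. It overstates the probability by the factor
\[
\exp\big\{[I(y_2)-I(y_1)-I'(y_1)(y_2-y_1)+o(1)]/H^2\big\},
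\]
in which the bracket is strictly positive. The log-normal law errs in the other direction. Indeed $k>1$ gives $\varphi(\beta)<\beta^2$, and so $I(y)<y^2/2\Sigma^2$ for all $y>0$. The two extrapolations therefore bracket the true risk. The warning of MPS, that Pareto fits are too pessimistic, is correct for this model.

\appendix

\section{The upper bound: proof of Proposition 1}

We use the Markovian lift of a completely monotone kernel (Carmona and Coutin 1998; Abi Jaber and El Euch 2019). We construct a Lyapunov function with one term for each dyadic scale. Each term carries a corrector, in the spirit of the perturbed test function method (Feng and Kurtz 2006). Throughout, $H$ is small, and the constants in $\lesssim$ and $O(\cdot)$ depend only on $q$ and $\theta$.

\subsection{The lift and an energy inequality}

We have $k(s)=\sum_{n\ge0}\mu_ne^{-ns}$, with $\mu_n=(\frac12-H)_n/n!>0$. For $s\le2$, $k(s)\lesssim s^{-1/2}$ and $|k'(s)|\lesssim s^{-3/2}$. Put
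\[
U_t(n)=1_{n=0}+\int_{t_*}^te^{-n(t-s)}\eta_sX_s\,dB_s .
\]
Dropping $t$ from the notation, define for $s>0$
\[
g(s)=\sum_n\mu_ne^{-ns}U(n),\qquad
N(s)=1+\sum_n\mu_ne^{-2ns}U(n)^2,\qquad \cE(s)=-\tfrac12N'(s).
\]
Thus $g_t(s)=\E[X_{t+s}|\cF_t]$. The function $N$ is a Laplace transform, so $N$, $\cE$ and $\cE/N$ all decrease in $s$. In particular,
\be\label{incr}
s\,\cE(s)\le N(s/2)-N(s),\qquad N(s)-N(2s)\le2s\,\cE(s).
\ee
The Cauchy--Schwarz inequality gives
\be\label{CS}
g(2s)^2\le k(2s)N(s),\qquad g'(2s)^2\le|k'(2s)|\,\cE(s).
\ee
By (\ref{beta}), $\sum\mu_n/(n+\beta)\le\varphi(\beta)^{-1/2}$. So Cauchy--Schwarz also gives, for $s'\ge s$ and every $\beta>0$,
\[
\varphi(\beta)^{1/2}g(s')^2\le\cE(s)+\beta N(s).
\]
Choose $\beta$ with $\varphi(\beta)^{1/2}=c\,g(s')^2/N(s)$. This yields the energy inequality
\be\label{energy}
c\,g(s')^4/N(s)\le2\cE(s)+2\rho(c)N(s)\qquad(s'\ge s,\ 0<c\le1/2\pi).
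\ee
At $c=1/2\pi$ it reads
\be\label{energy2}
\big(g(s')^2/N(s)\big)^2\le\pi\big(4\cE(s)/N(s)+1\big).
\ee

\subsection{The Lyapunov function}

Put $\delta=(\log p)^{-8}$ and $c=c_t=(1+\delta^{1/4})P_t$. Since $q<q_*$, the number $2\pi c_t$ is bounded away from $1$. At level $j\ge0$, let $h=h_j=\delta2^{-j}$ and $\nu=h^{-1/2}$. Write $N=N(h)$, $\cE=\cE(h)$, and
\[
Y=g(2h),\qquad Q=\int_0^hg^2,\qquad F=\int_0^hkg,\qquad M=N+\delta\nu Q,\qquad
\Phi=M+c\,\frac{Y^2Q}M .
\]
We shall use the ratios
\[
z=\frac{Y^2}{\nu M}\lesssim1,\qquad w=\frac{\nu Q}M\le\frac1\delta,\qquad w'=\frac{\nu F^2}M .
\]
Thus $\Phi=M(1+czw)$, and $N\le M\le\Phi\lesssim M/\delta$. The Lyapunov function is
\[
V=\sum_{j\ge0}V_j,\qquad V_j=v_j^{p/2},\qquad v_j=e^{-\delta j}\Phi_j .
\]

For $t\le t_0$, we have $p\int_{t_*}^tk(t-s)^2\eta_s^2ds=O(1/p)$, the integral being zero if $t\le t_*$. So (\ref{zakai}) gives $\|X_t\|_p\le2$. It then gives $\|U_{t_0}(n)\|_p^2\lesssim1/(n+1)$ and $\|g_{t_0}(s)\|_p\le2$. Since $\Phi\le N+C\nu Q$, it follows that $\|\Phi_j\|_{p/2}\lesssim1$ at time $t_0$. Hence
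\be\label{init}
\E V_{t_0}\le C^p .
\ee
For fixed $H$, the same argument with an exponential weight in time bounds every moment of $X_t$ and $\Phi_j$, uniformly in $j$ and on bounded time intervals. The drifts below grow at most geometrically in $j$, while the weights are $e^{-\delta jp/2}$. It\^o's formula may therefore be applied to $V$ term by term.

Define the envelope
\[
\bar\Phi_j=e^{\delta j}\max_{i\ge0}v_ie^{-\delta|i-j|/2}\ \ge\ \Phi_j .
\]
Call $j$ {\it dominant} if $\bar\Phi_j=\Phi_j$. For any $j$, an index $i(j)$ attaining the maximum is dominant, by the triangle inequality.

\subsection{Bounds at one level}

Fix $j$ and put $x=\delta+(\bar\Phi-N)/\bar\Phi\in[\delta,1+\delta]$. For $i\ge j$ we have $N(h_i)\le\Phi_i\le e^{3\delta(i-j)/2}\bar\Phi$. Hence $N(s)\le(2h/s)^{3\delta}\bar\Phi$ for $s\le h$. Together with (\ref{incr}) and $s\le\delta\le x$, this gives
\[
s\,(\cE(s)+N(s))\lesssim x\,(h/s)^{1/10}\bar\Phi .
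\]
By (\ref{energy2}),
\be\label{gbound}
g(s)^2\lesssim(x/s)^{1/2}(h/s)^{1/10}\,\bar\Phi\qquad(s\le h).
\ee
It follows that
\be\label{level}
\cE\lesssim x\nu^2\bar\Phi,\qquad
Y^2+g(h)^2\lesssim\sqrt x\,\nu\bar\Phi,\qquad
\nu Q+\nu F^2\lesssim\sqrt x\,\bar\Phi .
\ee

{\bf Lemma 3.} {\it At a dominant level,}
\be\label{pin}
\Phi=N(1+O(\delta)),\qquad z+w+w'\lesssim\sqrt\delta,\qquad \delta\nu^2N\lesssim\cE+N .
\ee

{\bf Proof.} The first two statements follow from (\ref{level}) once we know that $x\lesssim\delta$. By (\ref{level}),
\[
\Phi-N\le C\delta\Phi+c\,(Y^2/N)\,Q .
\]
Also $Y^2/N\lesssim\nu\sqrt x$. This comes from (\ref{level}) if $x\le1/2$, and from (\ref{CS}) otherwise. Split the integral $Q$ at $h_{j+\ell}$, where $\ell$ is an integer to be chosen. By (\ref{gbound}), the part below $h_{j+\ell}$ contributes at most $C2^{-2\ell/5}x\Phi$ to $c(Y^2/N)Q$.

For $s\le h$, apply (\ref{energy2}) at both $h$ and $s$, and use that $\cE/N$ decreases. We obtain
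\[
c\,(Y^2/N)\,g(s)^2\le2\pi c\,\big(2\cE(s)+N(s)/2\big).
\]
So the part above $h_{j+\ell}$ contributes at most
\[
2\pi c\,\big(N(h_{j+\ell})-N+hN(h_{j+\ell})\big)\le2\pi c\,(x+C_\ell\delta)\,\Phi .
\]
Altogether, $x\le(2\pi c+C2^{-2\ell/5})\,x+C_\ell\delta$. For a large fixed $\ell$ the bracket is bounded away from $1$, and so $x\lesssim\delta$.

The last statement is trivial for $j=0$, where $\delta\nu^2=1$. For $j\ge1$, dominance gives $N(2h)\le\Phi_{j-1}\le e^{-\delta/2}\Phi$. Put $e=h(\cE+N)/N$. Then $z\lesssim\sqrt e$ by (\ref{energy2}). Using (\ref{incr}) and $\Phi-N=(\delta w+czw)M$, we get
\[
\delta/3\le\frac{\Phi-N(2h)}\Phi\lesssim\delta^{3/2}+\sqrt{\delta e}+e .
\]
Hence $e\gtrsim\delta$. \hfill$\square$

\subsection{The drift}

Write $\eta$ for $\eta_t$, and put $\theta'=\eta^2\int_0^hk^2\le\theta_t$. It\^o's formula gives
\begin{align}
dN&=\big(-2\cE+\eta^2X^2k(2h)\big)dt+2\eta XY\,dB,\nonumber\\
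dY&=g'(2h)\,dt+\eta Xk(2h)\,dB,\nonumber\\
dQ&=\big(g(h)^2-(1-\theta')X^2\big)dt+2\eta XF\,dB.\label{dQ}
\end{align}
The last line follows by writing $Q_t=\int_t^{t+h}\E[X_s|\cF_t]^2ds$. Regard $\Phi$ as a function of $(M,Y,Q)$. Its partial derivatives are
\[
\Phi_M=1-czw,\qquad \Phi_Y=2cYw/\nu,\qquad \Phi_Q=c\nu z .
\]
Put
\[
\Theta=\delta\nu\Phi_M+\Phi_Q,\qquad
\Psi=(Y+\delta\nu F)\Phi_M+\tfrac12k(2h)\Phi_Y+F\Phi_Q .
\]
The martingale part of $d\Phi$ is $2\eta X\Psi\,dB$. The drift of $V_j$ is therefore $\frac p2(V_j/\Phi)(D_0+X^2D_1)$, where
\begin{align*}
D_0&=-2\cE\,\Phi_M+g'(2h)\Phi_Y+g(h)^2\Theta+O(H)\Phi,\\
D_1&=-(1-\theta')\Theta+(p-2)\eta^2\Psi^2/\Phi+O\big(\eta^2\nu(1+w')/\delta\big).
\end{align*}
The remainder in $D_0$ comes from $|\dot c_t|\lesssim Hc_t$. The remainder in $D_1$ collects $\eta^2k(2h)\Phi_M$ and the second derivatives of $Y^2Q/M$. It is bounded by using $z\lesssim1$ and $w\le1/\delta$.

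\medskip
{\it Any level.} By (\ref{CS}), (\ref{level}) and $p\eta^2\lesssim1$,
\be\label{any}
|D_0|\lesssim\delta^{-1}\nu^2\bar\Phi,\qquad |D_1|\lesssim\delta^{-3}\nu\,\bar\Phi/\Phi .
\ee

{\it Dominant levels.} By (\ref{pin}), $\Psi=Y(1+O(\sqrt\delta))+O(\delta^{5/4}\sqrt{\nu M})$. Therefore
\[
\Psi^2/\Phi\le\nu z\,(1+O(\sqrt\delta))+O(\nu\delta^{3/2}),\qquad
\Theta=\delta\nu(1+O(\delta))+c\nu z .
\]
We chose $c$ so that $(1-\theta')c\ge(1+\delta^{1/4})p\eta^2$. The terms in $z$ thus have a nonpositive sum. Since $\eta^2\lesssim1/p$, we are left with
\be\label{D1}
D_1\le-(1-\theta)\,\delta\nu/3 .
\ee
Next, (\ref{CS}) and (\ref{pin}) give
\[
|g'(2h)\Phi_Y|\lesssim\delta^{3/4}\nu\sqrt{\cE N}\lesssim\delta^{1/4}(\cE+N),\qquad
\delta\nu\,g(h)^2\lesssim\delta^{3/2}\nu^2N\lesssim\delta^{1/2}(\cE+N).
\]
Hence
\[
D_0\le-2\cE+c\,Y^2g(h)^2/N+C\delta^{1/4}(\cE+N).
\]
Apply (\ref{energy}) at $s'=h$ and $s'=2h$, with $c$ replaced by $(1+C'\delta^{1/4})c$ for a large constant $C'$. This absorbs the error and leaves a spare term $-\delta^{1/4}(\cE+N)$. By the Lipschitz property of $\rho$ and the last bound in (\ref{pin}),
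\be\label{D0}
D_0\le2\big(\rho(P_t)+C\delta^{1/4}\big)\Phi-C^{-1}\delta^{5/4}\nu^2\Phi .
\ee

{\it Summation.} Let $j$ be non-dominant, and put $i=i(j)$ and $d=|i-j|\ge1$. Then $v_j\le e^{-\delta j}\bar\Phi_j=v_ie^{-\delta d/2}$. By (\ref{any}),
\[
\frac{V_j|D_0|}{\Phi_j}\lesssim\gamma_d\,\nu_i^2V_i,\qquad
\frac{V_j|D_1|}{\Phi_j}\lesssim\gamma_d\,\frac{\nu_iV_i}{\Phi_i},\qquad
\gamma_d=\delta^{-3}4^de^{-\delta d(p-2)/4}.
\]
For given $i$ and $d$ there are at most two such $j$, and $\sum_{d\ge1}\gamma_d=o(\delta^2)$. So the negative terms of (\ref{D1}) and (\ref{D0}) at level $i$ absorb all the levels assigned to it. We conclude that
\be\label{super}
V_t\exp\Big(-p\int_{t_0}^t\big(\rho(P_s)+C\delta^{1/4}\big)ds\Big)\quad\text{is a supermartingale.}
\ee

\subsection{Return to $X$}

Let $\Omega=\sup_{[t,t+1]}V^{2/p}$. Since $\delta^{1/4}\log p\to0$, we have $\delta^{1/4}(t-t_0)\le o(1/H)+o(1)t_+$. The maximal inequality for (\ref{super}) and the bound (\ref{init}) then give, with $p'=p-1$,
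\[
\tfrac12\log\|\Omega\|_{p'/2}\le\int_{t_0}^t\rho(P_s)\,ds+o(1/H)+o(1)t_+ .
\]
At level $0$, (\ref{level}) bounds $g(h)^2$, $Q$ and $F^2$ by $C\Omega/\delta$ throughout $[t,t+1]$. Put ${\cal X}=\int_t^{t+1}X^2$. Integrating (\ref{dQ}) and using (\ref{zakai}), we find
\[
\|{\cal X}\|_{p'/2}\lesssim\delta^{-1}\|\Omega\|_{p'/2}+\big(\delta^{-1}\|\Omega\|_{p'/2}\|{\cal X}\|_{p'/2}\big)^{1/2}.
\]
The left side is finite, so $\|{\cal X}\|_{p'/2}\lesssim\delta^{-1}\|\Omega\|_{p'/2}$. Finally, run the argument with $p+1$ in place of $p$. This multiplies $P_t$ by $1+O(H)$ and moves $t_0$ by $O(1)$, which does not affect the estimate. \hfill$\square$

\section{The lower bound: proof of Proposition 2}

\subsection{An elementary inequality}

{\bf Lemma 4.} {\it Fix $m>2$. Let $p\to\infty$ through even integers, and let $p^2s_0\to0$. If $\E\xi=0$, $\E\xi^2\ge s_0$ and $\|\xi\|_m\le C\|\xi\|_2$, then}
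\[
\E(1+\xi)^p\ge1+(1-o(1))\,p^2s_0/2 .
\]

{\bf Proof.} By convexity, $\E(1+\lambda\xi)^p$ increases in $\lambda\ge0$. So we may assume that $\E\xi^2=s_0>0$. Put $\epsilon=(p^2s_0)^{1/4}$. The quantity $(1+\xi)^p-1-p\xi$ is always nonnegative. It is at least $(1-o(1))p^2\xi^2/2$ when $|\xi|\le\epsilon/p$. Finally,
\[
\E[\xi^2;|\xi|>\epsilon/p]\le(C^2s_0)^{m/2}(p/\epsilon)^{m-2}=o(s_0).\qquad\square
\]

\subsection{A linear functional of the forward curve}

Redefine $\beta_t=1$ for $t>t_1$, and put $g_t(s)=\E[X_{t+s}|\cF_t]$ and
\[
\omega(t)=e^{-\int_{t_0}^t\beta},\qquad
L_t=\int_0^\infty\omega(t+s)g_t(s)\,ds,\qquad
\kappa(t)=\int_0^\infty\omega(t+s)k(s)\,ds .
\]
Then $dL=-\omega X\,dt+\kappa\eta_tX\,dB$. The function $\chi=(\kappa/\omega)^2$ is Lipschitz, and it is bounded above and below. So is $P_t$ for $t\ge t_0$. By (\ref{beta}), $1/\chi_t=\varphi(\beta_t)+o(1)$, up to an error that decays exponentially with the distance to the next jump of $\beta$. At the two ends we have
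\[
\|L_{t_0}\|_p\ge\E L_{t_0}=\int_{t_0}^\infty\omega f\ge1/C,\qquad
\|L_{t_1}\|_p\le\omega(t_1)\Big\|\int_0^\infty e^{-s}X_{t_1+s}^2ds\Big\|_{p/2}^{1/2}.
\]
The drift of $L^p$ is
\[
pL^{p-2}\big(-\omega LX+\tfrac12(p-1)\kappa^2\eta_t^2X^2\big)\ge-C_0\,pL^p,
\]
as one sees by minimizing over $X$. Hence
\be\label{crude}
e^{C_0pt}L_t^p\quad\text{is a submartingale.}
\ee
It remains to improve the rate $C_0$. We show that, with $\Delta=p^{-2}$ and uniformly in $t\ge t_0$,
\be\label{block}
\E[L_{t+\Delta}^p|\cF_t]\ge L_t^p\exp\Big(-p\Delta\Big[\frac1{2\chi_tP_t}+o(1)\Big]\Big).
\ee
Iterating (\ref{block}) from $t_0$, with (\ref{crude}) on the last incomplete step, proves the proposition.

\subsection{One step}

Condition on $\cF_t$, assume that $L_t\ne0$, and write $g=g_t$. Put
\[
A(s)=\frac1{\Delta L_t}\int_0^s\omega(t+s')g(s')\,ds' .
\]
Let $A_0$ be a large constant. Let $h$ be the first $s\le\Delta$ at which $|A(s)|=A_0$, or $h=\Delta$ if there is none. Write $A=A(h)$. Then
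\[
L_{t+h}=L_t(1-\Delta A)+\zeta,\qquad
\zeta=\int_t^{t+h}\tilde\kappa(s)\eta_sX_s\,dB_s,
\]
where $\tilde\kappa(s)=\int_{t+h}^\infty\omega(s')k(s'-s)\,ds'=\kappa(t)(1+o(1))$.

The second moments satisfy
\[
\E X_{t+s}^2=g(s)^2+\int_0^sk(s-s')^2\eta_{t+s'}^2\,\E X_{t+s'}^2\,ds' .
\]
Iteration gives $\int_0^h\E X_{t+s}^2ds=\int_0^h\alpha g^2$, with a weight $\alpha\ge1$. For $s\le h-p\Delta^2$, keep only the first $p$ iterations and only the lags below $\Delta^2$. Since $\Delta^{H}\to1$, this gives
\[
\alpha(s)\ge\sum_{n\le p}\Big(\eta_t^2\int_0^{\Delta^2}k^2\Big)^n=\frac{1-o(1)}{1-\theta_t}.
\]
Thus $\int_0^h\alpha^{-1}\le(1+o(1))(1-\theta_t)\Delta$. By Cauchy--Schwarz,
\be\label{var}
\E\zeta^2\ge(1-o(1))\,\chi_tP_tA^2\,\Delta L_t^2/p .
\ee

Fix $m>2$ with $(m-1)\theta<1$. By (\ref{zakai}) and Minkowski's inequality in $L^2(0,h)$,
\[
\Big(\int_0^h\|X_{t+s}\|_m^2ds\Big)^{1/2}\le\Big(\int_0^hg^2\Big)^{1/2}
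+\sqrt{(m-1)(\theta+o(1))}\,\Big(\int_0^h\|X_{t+s}\|_m^2ds\Big)^{1/2}.
\]
Hence $\|\zeta\|_m^2\le C\kappa^2\eta_t^2\int_0^hg^2\le C'\,\E\zeta^2$. Lemma 4 applies to $\xi=\zeta/(L_t(1-\Delta A))$, with $s_0$ given by (\ref{var}), because $p\Delta\to0$. It yields
\[
\E[L_{t+h}^p|\cF_t]\ge L_t^p\exp\Big(p\Delta\big[-A+\tfrac12\chi_tP_tA^2-o(1)\big]\Big).
\]
If $h=\Delta$, minimizing over $A$ gives (\ref{block}). If $h<\Delta$, then $|A|=A_0$, and the bracket exceeds $C_0$ when $A_0$ is large. By (\ref{crude}), this gain covers any loss on $[t+h,t+\Delta]$. So (\ref{block}) holds in this case too. \hfill$\square$

\section*{References}
\begingroup\small\parindent0pt\parskip2pt

Abi Jaber, E. and O. El Euch (2019), Multifactor approximation of rough volatility models, {\it SIAM J. Financial Math.} 10, 309--349.

Basrak, B., R. A. Davis and T. Mikosch (2002), Regular variation of GARCH processes, {\it Stochastic Process. Appl.} 99, 95--115.

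Blanc, P., J. Donier and J.-P. Bouchaud (2017), Quadratic Hawkes processes for financial prices, {\it Quant. Finance} 17, 171--188.

Caravenna, F., R. Sun and N. Zygouras (2016), The continuum disordered pinning model, {\it Probab. Theory Related Fields} 164, 17--59.

Caravenna, F., R. Sun and N. Zygouras (2017), Universality in marginally relevant disordered systems, {\it Ann. Appl. Probab.} 27, 3050--3112.

Carlen, E. and P. Kr\'ee (1991), $L^p$ estimates on iterated stochastic integrals, {\it Ann. Probab.} 19, 354--368.

Carmona, P. and L. Coutin (1998), Fractional Brownian motion and the Markov property, {\it Electron. Commun. Probab.} 3, 95--107.

Chen, L., Y. Guo and J. Song (2022), Moments and asymptotics for a class of SPDEs with space-time white noise, arXiv:2206.10069.

Chen, X. (2015), Precise intermittency for the parabolic Anderson equation with an $(1+1)$-dimensional time-space white noise, {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 51, 1486--1499.

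Cosco, C. and S. Nakajima (2025), High moments of 2d directed polymers up to quasi-criticality, preprint.

Cosco, C. and O. Zeitouni (2023), Moments of partition functions of 2D Gaussian polymers in the weak disorder regime I, {\it Comm. Math. Phys.} 403, 417--450.

Dembo, A. and O. Zeitouni (1998), {\it Large Deviations Techniques and Applications}, Springer.

Doukhan, P., I. Grublyt\.e and D. Surgailis (2016), A nonlinear model for long memory conditional heteroscedasticity, {\it Lith. Math. J.} 56; arXiv:1502.00095.

Feng, J. and T. G. Kurtz (2006), {\it Large Deviations for Stochastic Processes}, American Mathematical Society.

Gatheral, J., P. Jusselin and M. Rosenbaum (2020), The quadratic rough Heston model and the joint S\&P 500/VIX smile calibration problem, arXiv:2001.01789.

Kesten, H. (1973), Random difference equations and renewal theory for products of random matrices, {\it Acta Math.} 131, 207--248.

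Malevergne, Y., V. Pisarenko and D. Sornette (2003), Empirical distributions of log-returns: between the stretched exponential and the power law?, arXiv:physics/0305089.

Muzy, J.-F., E. Bacry and A. Kozhemyak (2006), Extreme values and fat tails of multifractal fluctuations, {\it Phys. Rev. E} 73, 066114.

Sentana, E. (1995), Quadratic ARCH models, {\it Rev. Econ. Stud.} 62, 639--661.

Sepp, A. and P. Rakhmonov (2026), Rough log-normal stochastic volatility with quadratic drift: second-moment stability and the martingale property under positive correlation, arXiv:2611.32791.

Watson, G. N. (1959), A note on Gamma functions, {\it Edinburgh Math. Notes} 42, 7--9.

Zakai, M. (1967), Some moment inequalities for stochastic integrals and for solutions of stochastic differential equations, {\it Israel J. Math.} 5, 170--176.

\endgroup
\end{document}
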